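# Connectedness of Approximately Efficient Points of Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka calls a point of a set in an ordered Banach space ε-approximately efficient if every point of the set below it lies in the ε-ball around it. We ask whether these points form a connected set when the given set is compact and convex, as the efficient points do. Cones are closed, convex and pointed, and balls are open. The answer is affirmative for all cones, sets and tolerances if and only if the space is a Hilbert space or has dimension at most two. In every Banach space, the set with tolerance ε is contractible within the set with tolerance κε, where κ ∈ [1, 2] is the Chebyshev radius ratio of the space. This factor is sharp when the cone may vary. For a fixed cone, we find a condition on the norm that is necessary and sufficient for all these sets to be connected, and we show that it makes them all contractible.

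**Key Words.** Vector optimization, approximately efficient solutions, connectedness, contractibility, Chebyshev centers, characterization of Hilbert spaces.

## 1. Introduction

Connectedness of the efficient set is a basic structural fact of convex vector optimization. It allows one to pass continuously between two solutions without giving up optimality. Peleg [19] and Naccache [18] proved results of this kind in finite dimensions, and infinite dimensional versions are given in [14, 15, 22]. In particular, the efficient set of a compact convex set is arcwise connected when the cone is closed and pointed [15].

Tanaka [21] proposed a notion of approximate solution that differs from Loridan's [13]; see [8] for a comparison of such notions. A point is accepted if every feasible improvement on it has norm less than ε. This excludes some pathological points, but it has a side effect: an improvement on an accepted point need not be accepted (Remark 2.1). The classical contraction, which moves each point down to an efficient point, may therefore leave the set of approximate solutions. This suggests three questions, which do not seem to have been considered.

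First, is the set of Tanaka's approximate solutions of a compact convex set connected? Secondly, if it is not, by what factor must the tolerance be increased in order to join its points? Thirdly, when the ordering cone is given, which norms make the set connected?

We answer these questions in arbitrary real Banach spaces with closed pointed convex cones. The best factor valid for all cones is the radius ratio of Amir and Franchetti [1], taken over compact sets. By a theorem of Klee [11] and Garkavi [7], connectedness for all cones then characterizes Hilbert spaces in dimension at least three. For a fixed cone there is a dichotomy. Either the sets of approximate solutions of all compact convex sets are contractible, or some simplex has a disconnected one. An inequality involving finitely many vectors of the cone decides which case occurs.

The closest earlier result known to us is that of Ivanov [10], who characterized the Euclidean norms in dimension three by the contractibility of certain finite unions of balls. No ordering is involved there. The results on efficient sets cited above, on the other hand, do not distinguish between equivalent norms.

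Section 2 fixes the notation and determines the sharp factor. Section 3 proves the criterion for a fixed cone. Section 4 shows that there can be infinitely many components at every small tolerance, and examines the standing assumptions.

## 2. Approximately Efficient Points and the Radius Ratio

Let $X\neq\{0\}$ be a real Banach space. An *ordering cone* is a closed convex cone $C\subset X$ with $C\cap(-C)=\{0\}$, and $x\le_C y$ means $y-x\in C$. We write $B_r(x)$ and $\bar B_r(x)$ for the open and closed balls. (The type of ball is not specified in [21]; closed balls are treated in Section 4.) A *polytope* is the convex hull of a finite set, and $\operatorname{cone}F$ is the set of nonnegative linear combinations of $F$. Compact convex sets are understood to be nonempty. A set $U$ is *contractible in* $V\supset U$ if the inclusion $U\to V$ is homotopic to a constant map.

**Definition 2.1** ([21]). A point $x\in A$ is a *lower ε-approximately efficient point* of $A$ if $A\cap(x-C)\subset B_\varepsilon(x)$. The set $\mathbf{proxmin}_C(A\mid\varepsilon)$ of these points is abbreviated to $P_\varepsilon(A)$ or $P_\varepsilon$.

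Unless otherwise stated, $A$ is compact and convex. For $x\in A$ put
$$S(x):=A\cap(x-C),\qquad \rho(x):=\max_{w\in S(x)}\|x-w\|.$$
Then $P_\varepsilon=\{x\in A\mid\rho(x)<\varepsilon\}$, and the efficient set is $\mathbf{Min}A=\{x\in A\mid\rho(x)=0\}$. If $y\in S(x)$, then $S(y)\subset S(x)$. Since the graph of $S$ is compact, $S$ and $\rho$ are upper semicontinuous, and $P_\varepsilon$ is open in $A$.

**Remark 2.1.** The function $\rho$ need not be monotone, even in the Euclidean plane. Let $A=\operatorname{conv}\{0,(2,-1),(-2,-1)\}$ and $C=\{y\mid 6y_2\ge|y_1|\}$. Then $x=(1,-1/2)$ satisfies $x\le_C0$, but $\rho(x)>3>\sqrt5=\rho(0)$.

Continuity of compact-valued maps refers to the Hausdorff metric. We use Michael's theorem [16]: a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection, whose value at one point may be prescribed.

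The following three lemmas are routine. Their ideas come from [6], [4] and [19], respectively.

**Lemma 2.1.** *The restriction of $S$ to any polytope $Q\subset A$ is continuous.*

**Proof.** Only lower semicontinuity needs proof. For $x\in Q$, choose $r>0$ such that $Q$ agrees in $\bar B_r(x)$ with its tangent cone with vertex $x$. Every $x'\in Q\cap B_r(x)$ has the form $(1-t)x+tq$, where $q\in Q$ and $t=\|x'-x\|/r$. Then $(1-t)S(x)+tq\subset S(x')$, and $t\to0$ as $x'\to x$. ∎

**Lemma 2.2.** *Let $V$ be open in $A$. There is a continuous map $\varphi:V\to V$ such that $[p,\varphi(p)]\subset V$ for all $p\in V$, and each point of $V$ has a neighborhood that $\varphi$ maps into a polytope in $A$. In particular, $S\circ\varphi$ and $\rho\circ\varphi$ are continuous.*

**Proof.** For $v\in V$ choose $r_v>0$ with $A\cap B_{2r_v}(v)\subset V$. Take a locally finite partition of unity $(\mu_v)$ on $V$ with $\operatorname{supp}\mu_v\subset B_{r_v}(v)$, and put $\varphi(p):=\sum_v\mu_v(p)v$. Among the indices with $\mu_v(p)>0$, take one with the largest $r_v$. The convex set $A\cap B_{2r_v}(v)$ contains $p$ and all these indices, and hence contains $[p,\varphi(p)]$. The rest follows from local finiteness and Lemma 2.1. ∎

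**Lemma 2.3.** *There is $f\in X^*$ with $\|f\|\le1$ that is positive at every nonzero point of $C\cap(A-A)$. There is also a continuous, strictly convex function $g$ on $A$ that is nondecreasing for $\le_C$. The minimizer $\pi(x)$ of $g$ on $S(x)$ is efficient, and $\pi$ is continuous on every polytope in $A$.*

**Proof.** Since $C$ is closed and pointed, the functionals that are nonnegative on $C$ separate the points of $X$. Since $(A-A)\setminus\{0\}$ is Lindelöf, a sequence $(f_n)_{n\ge1}$ of them with $\|f_n\|\le1$ separates the points of $A$. Take
$$f:=\sum_n2^{-n}f_n,\qquad g:=\sum_n2^{-n}\exp f_n .$$
If $w\in S(\pi(x))$, then $w\in S(x)$ and $g(w)\le g(\pi(x))$, so $w=\pi(x)$. Continuity follows from Lemma 2.1 and the uniqueness of the minimizer. ∎

**Definition 2.2.** For a compact convex set $K$, let $\operatorname{rad}K:=\min_{c\in K}\max_{y\in K}\|c-y\|$. The *radius ratio* of $X$ is
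$$\kappa(X):=\sup\{\operatorname{rad}K\mid K\subset\bar B_1(0)\text{ is compact and convex}\}.$$

Clearly $1\le\kappa(X)\le2$. Since $\operatorname{rad}$ is continuous, polytopes contained in $B_1(0)$ give the same supremum.

**Theorem 2.1.** *For $\lambda\ge1$, the following are equivalent.*

(i) $\lambda\ge\kappa(X)$.

(ii) *For every ordering cone, every compact convex set $A$ and every $\varepsilon>0$, the set $P_\varepsilon(A)$ is contractible in $P_{\lambda\varepsilon}(A)$.*

(iii) *For every ordering cone, every polytope $A$ and every $\varepsilon>0$, the set $P_\varepsilon(A)$ lies in one connected component of $P_{\lambda\varepsilon}(A)$.*

**Proof.** (i) ⇒ (ii). We shrink each section to an efficient point and follow an approximate center of the shrinking set. Let $\varphi$ be given by Lemma 2.2 for $V=P_\varepsilon$. For $(p,t)\in P_\varepsilon\times[0,1]$ put
$$D(p,t):=\{y\in S(\varphi(p))\mid g(y)\le(1-t)\,g(\varphi(p))+t\,g(\pi(\varphi(p)))\}.\tag{2.1}$$
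These sets are compact and convex. We have $D(p,0)=S(\varphi(p))$ and $D(p,1)=\{\pi(\varphi(p))\}$, and
$$y\in D(p,t)\ \Longrightarrow\ S(y)\subset D(p,t).\tag{2.2}$$

The map $D$ has a closed graph and values in $A$, so it is upper semicontinuous. It has the continuous selection $\pi\circ\varphi$, so it is lower semicontinuous wherever its value is a singleton. At any other $(p,t)$, the point $\pi(\varphi(p))$ satisfies the inequality in (2.1) strictly. By convexity, the points that do so are dense in $D(p,t)$. Lower semicontinuity at $(p,t)$ then follows from that of $S\circ\varphi$. Thus $D$ is continuous.

Let $\sigma(p):=(\rho(\varphi(p))+\varepsilon)/2$, and put
$$T(p,t):=\Big\{c\in D(p,t)\ \Big|\ \max_{y\in D(p,t)}\|c-y\|\le\lambda\sigma(p)\Big\}.\tag{2.3}$$
The set $D(p,t)$ lies in a closed ball of radius $\rho(\varphi(p))$, so
$$\operatorname{rad}D(p,t)\le\kappa(X)\rho(\varphi(p))<\lambda\sigma(p).$$
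Hence $T(p,t)$ is nonempty, compact and convex, and the points satisfying the inequality in (2.3) strictly are dense in it. Since $D$ and $\sigma$ are continuous, $T$ is lower semicontinuous. Let $c(p,t)$ be a continuous selection of $T$. By (2.2) we have $T(p,t)\subset P_{\lambda\varepsilon}$. Also $\varphi(p)\in T(p,0)$.

Now move $p$ linearly to $\varphi(p)$, and then linearly to $c(p,0)$. Next follow $c(p,t)$ to $\pi(\varphi(p))$. Finally, fix $x_0\in A$ and follow $\pi((1-t)\varphi(p)+tx_0)$ to $\pi(x_0)$. The last homotopy is continuous because the argument of $\pi$ stays locally in a polytope. All four homotopies take values in $P_{\lambda\varepsilon}$.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Suppose that $\lambda<\kappa(X)$, and take a polytope $K\subset B_1(0)$ with $\operatorname{rad}K>\lambda$. The closed convex set $Z:=\bigcap_{y\in K}\bar B_\lambda(y)$ contains $0$ and misses $K$. Hence there are $\psi\in X^*$ and $\gamma\in\mathbb R$ with
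$$\max_K\psi<\gamma<\inf_Z\psi\le0 .$$
Let $A:=\operatorname{conv}(K\cup\{0\})$ and $H:=\{x\in A\mid\psi(x)=\gamma\}$. Since $\psi$ is positive on the compact set $H-K$, the ordering cone
$$C:=\{y\in X\mid\psi(y)\ge\alpha\|y\|\}$$
contains $H-K$ for some $\alpha>0$.

If $x\in H$, then $K\subset S(x)$ and $x\notin Z$, so $\rho(x)>\lambda$. On the other hand, $\rho(0)<1$, and any minimizer of $\psi$ on $A$ is efficient. These two points of $P_1$ lie on opposite sides of the hyperplane $\psi=\gamma$, which misses $P_\lambda$. Thus (iii) fails. ∎

The next proposition concerns only the geometry of $X$, and we claim no novelty for it; compare [1]. For $1<p<\infty$, let $\Lambda_p$ be the best constant in the inequality $\|\xi-\mathbb E\xi\|_p\le\Lambda_p\|\xi\|_p$ for random variables $\xi$. By results of Franchetti [5] and Móri [17] (see also [20, Section 1]), this constant is attained by a two-valued variable, and
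$$\Lambda_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{\frac1p}\big(\alpha^{\frac1{p-1}}+(1-\alpha)^{\frac1{p-1}}\big)^{1-\frac1p}.$$

**Proposition 2.1.**

(i) *If $2\le\dim X=n<\infty$, then $\kappa(X)\le2-2/n$, with equality for $\ell_1^n$.*

(ii) *$\kappa(X)=1$ if and only if $X$ is a Hilbert space or $\dim X\le2$.*

(iii) *$\kappa(\ell_p)=\kappa(L_p[0,1])=\Lambda_p$ for $1<p<\infty$.*

**Proof.** (i) Let $K\subset\bar B_1(0)$ be compact and convex. Consider the family consisting of $K$ and the balls $\bar B_{2-2/n}(y)$, $y\in K$. All the balls contain $0$. Any $n$ of them contain the centroid of their centers, which lies in $K$. Helly's theorem gives the bound. In $\ell_1^n$ it is attained by the convex hull of the standard basis.

(ii) In a Hilbert space, the point of $K\subset\bar B_1(0)$ nearest to $0$ is within distance $1$ of all of $K$. Dimension one is trivial, and dimension two follows from (i).

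Conversely, the Klee–Garkavi theorem [7, 11] says that a three-dimensional normed space is Euclidean if every nonempty bounded set has a Chebyshev center in its closed convex hull. If $\kappa(X)=1$ and $\dim X\ge3$, this applies to every three-dimensional subspace. Hence the parallelogram law holds in $X$.

(iii) Let $K=\operatorname{conv}\{y_1,\dots,y_k\}\subset\bar B_1(0)$. The minimax theorem gives a probability vector $\mu$ such that
$$(\operatorname{rad}K)^p=\min_{c\in K}\sum_i\mu_i\|y_i-c\|^p\le\sum_i\mu_i\Big\|y_i-\sum_j\mu_jy_j\Big\|^p\le\Lambda_p^p .$$
The last step applies the definition of $\Lambda_p$ pointwise and integrates.

Conversely, let $\xi_1,\dots,\xi_n$ be independent copies of an extremal two-valued variable of norm one. Their span embeds isometrically in both spaces. Given a convex combination $c=\sum_j c_j\xi_j$, choose $i$ with $c_i\le1/n$. Conditioning on $\xi_i$ gives
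$$\|\xi_i-c\|_p\ge(1-c_i)\|\xi_i-\mathbb E\xi_i\|_p\ge(1-1/n)\Lambda_p .$$
Let $n\to\infty$. ∎

Taking $\lambda=1$ in Theorem 2.1, we obtain the answer to the first question.

**Corollary 2.1.** *The following are equivalent.*

(i) *$X$ is a Hilbert space or $\dim X\le2$.*

(ii) *$P_\varepsilon(A)$ is contractible for all ordering cones, compact convex sets $A$ and $\varepsilon>0$.*

(iii) *$P_\varepsilon(A)$ is connected for all ordering cones, polytopes $A$ and $\varepsilon>0$.*

## 3. Collectively Monotone Norms

The cone in the counterexample above was chosen to fit the norm. In applications the cone is given, so we now fix an ordering cone $C$.

**Definition 3.1.** The norm is *collectively monotone on $C$* if, for every nonempty finite set $F\subset C$ and every $b\in\operatorname{cone}F$,
$$\|y+b\|\ge\|y\|\quad\text{for at least one }y\in F.$$

**Remark 3.1.** A monotone norm, such as that of a Banach lattice, satisfies this inequality for every $y\in F$. A Hilbert norm is collectively monotone on every cone, since $b=\sum\mu_iy_i$ gives $\sum\mu_i\langle y_i,b\rangle=\|b\|^2$.

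For a smooth norm with derivative $J$, the condition says that the matrices $(\langle J(y_i),y_j\rangle)$ with $y_i\in C\setminus\{0\}$ are semimonotone in the sense of linear complementarity theory [3]. The next two lemmas are modeled on the classical characterizations of such matrices.

**Lemma 3.1.** *Let the norm be collectively monotone on $C$, let $L\subset C$ be nonempty and compact, and let $\delta>0$. Then there is $a\in\overline{\operatorname{conv}}\,L$ such that*
$$\|z+ta\|\ge\|z\|-t\delta\quad\text{whenever }t\ge0,\ z\in C,\ \operatorname{dist}(z,L)\le\delta.\tag{3.1}$$

**Proof.** The set $\overline{\operatorname{conv}}\,L$ is compact and the conditions on $a$ are closed. It therefore suffices to treat finitely many points $z_1,\dots,z_k$. Let $M_i$ be the closed set of probability vectors $\mu\in\mathbb R^k$ such that
$$\Big\|z_i+t\sum_j\mu_jz_j\Big\|\ge\|z_i\|\quad\text{for all }t\ge0.$$
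Every probability vector $\mu$ belongs to some $M_i$ with $\mu_i>0$. Otherwise, for each such $i$ the inequality fails at some $t_i>0$. By convexity all these inequalities fail at $t=\min t_i$, contrary to Definition 3.1.

This covering property is the hypothesis of the Knaster–Kuratowski–Mazurkiewicz lemma [12], which gives $\mu\in\bigcap_iM_i$. Choose $y_j\in L$ with $\|y_j-z_j\|\le\delta$, and take $a:=\sum_j\mu_jy_j$. ∎

**Lemma 3.2.** *Suppose that the norm is not collectively monotone on $C$. Then there are linearly independent unit vectors $y_1,\dots,y_k\in C$ and numbers $\tau\in(0,1)$, $\beta>1$ with the following properties. Put*
$$A_0:=-\operatorname{conv}\{0,y_1,\dots,y_k\},\qquad \nu\Big(-\sum_i\alpha_iy_i\Big):=\sum_i\alpha_i,$$
*and let $\rho_0$ be the function $\rho$ of $A_0$. Then*

(i) *on $\{x\in A_0\mid\nu(x)\le\tau\}$, the function $\rho_0$ is convex and $\rho_0\ge\rho_0(0)=1$;*

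(ii) *$\rho_0(x)\ge\beta$ for $x\in A_0$ with $\nu(x)=\tau$;*

(iii) *$\nu=1$ on $\mathbf{Min}A_0$.*

**Proof.** Choose $y_1,\dots,y_k\in C$ and $b=\sum\mu_iy_i$ with $\mu_i\ge0$ such that
$$\|y_i+b\|<\|y_i\|\qquad(i=1,\dots,k),\tag{3.2}$$
with $k$ as small as possible. Then $b\ne0$. By Carathéodory's theorem for cones, in any such system of least size the $y_i$ are linearly independent and all $\mu_i$ are positive. Let $E$ be their span.

We adjust the system twice. First replace each $y_i$ by $y_i+sb$ with $s>0$ small. This preserves (3.2), and $b$ remains in the generated cone. The new vectors are interior points of $C\cap E$ relative to $E$. Next normalize the $y_i$ and replace $b$ by a small positive multiple. This preserves (3.2) by convexity. We can now choose $\tau\in(0,1)$ with $y_i-\tau y_j\in C$ for all $i,j$.

Put $R(x):=\max_i\|x+y_i\|$. We claim that $R(x)>1$ for $x\in A_0\setminus\{0\}$. Otherwise $b_s:=(1-s)b+sx$ satisfies $\|y_i+b_s\|<1$ for all $i$ and all $s\in[0,1)$. The coordinates of $b_s$ in the basis $(y_i)$ are positive at $s=0$, and one of them is negative at $s=1$. At the first $s$ where a coordinate vanishes, $b_s$ is nonzero and lies in the cone of fewer than $k$ of the $y_i$. This contradicts the choice of $k$.

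Let $x\in A_0$ and $\nu(x)\le\tau$. Then $x+y_i\in C$, so $-y_i\in S(x)$ for all $i$. The largest distance from $x$ to a point of $A_0$ is attained at a vertex, and $\|x\|<1\le R(x)$. Hence $\rho_0(x)=R(x)$. This proves (i), and (ii) follows by compactness.

Finally, if $x\in A_0$ and $\nu(x)<1$, then $x-(1-\nu(x))y_1\in A_0$, so $x$ is not efficient. ∎

**Theorem 3.1.** *For an ordering cone $C$ in a Banach space $X$, the following are equivalent.*

(i) *The norm is collectively monotone on $C$.*

(ii) *$P_\varepsilon(A)$ is contractible for every compact convex set $A$ and every $\varepsilon>0$.*

(iii) *$P_\varepsilon(A)$ is connected for every finite dimensional simplex $A$ and every $\varepsilon>0$.*

**Proof.** (ii) ⇒ (iii) is clear.

(iii) ⇒ (i). If (i) fails, take $A_0$ from Lemma 3.2 and let $1<\varepsilon<\beta$. Then $P_\varepsilon(A_0)$ contains points with $\nu=0$ and with $\nu=1$, but none with $\nu=\tau$.

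(i) ⇒ (ii). We deform the sublevel sets of a small perturbation of $\rho$, in the manner of the deformation lemmas of critical point theory.

*Step 1: constants.* Fix $A$ and $\varepsilon$, and take $d>0$ with $d\ge\operatorname{diam}A$. Let $f$ be as in Lemma 2.3, and put $h:=f-\min_Af$, so that $0\le h\le d$ on $A$. Let $\theta:=\varepsilon/10$. By compactness there is $m>0$ with
$$f(y)\ge m\quad\text{for all }y\in C\cap(A-A)\text{ with }\|y\|\ge\theta.\tag{3.3}$$
Take any $\eta$ with $0<\eta\le\min\{1,\theta/d\}$, and put
$$\Phi:=\rho+\eta h,\qquad\delta:=\min\{\theta,\eta m/4\},\qquad t_0:=\min\{1,\delta/(4d)\}.$$
The sets $V_s:=\{x\in A\mid\Phi(x)<s\}$ are open in $A$, and $V_s\subset P_s$. In Steps 2 and 3 we show that, for $s>5\theta$, the set $V_s$ can be deformed within itself into $V_{s-t_0\delta}$.

*Step 2: a field of directions.* Let $\varphi$ be given by Lemma 2.2 for $V_s$. For $p\in V_s$ put
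$$K(p):=\varphi(p)-S(\varphi(p)),\qquad L(p):=\{y\in K(p)\mid\|y\|\ge\theta\}.$$
The map $K$ is continuous. Its values are compact convex subsets of $C\cap(A-A)$ containing $0$.

For $q\in V_s$, let $a_q\in\overline{\operatorname{conv}}\,L(q)$ be given by Lemma 3.1 if $L(q)\ne\emptyset$, and let $a_q:=0$ otherwise. Choose a continuous selection $\sigma_q$ of $K$ with $\sigma_q(q)=a_q$. Choose an open neighborhood $W_q$ of $q$ such that, for $p\in W_q$, we have $\|\sigma_q(p)-a_q\|\le\delta$ and the Hausdorff distance between $K(p)$ and $K(q)$ is at most $\delta/2$.

Let $(\mu_q)$ be a locally finite partition of unity on $V_s$ subordinate to $(W_q)$. Then
$$a(p):=\sum_q\mu_q(p)\sigma_q(p)$$
is a continuous selection of $K$.

*Step 3: the estimate.* Fix $p\in V_s$ and $t\in[0,t_0]$. Put $x:=\varphi(p)$ and $x_t:=x-ta(p)\in S(x)$. We claim that
$$\Phi(x_t)\le\max\{4\theta,\ \Phi(x)-t\delta\}.\tag{3.4}$$
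Choose $w\in S(x_t)$ farthest from $x_t$, and put
$$z:=x_t-w\in C,\qquad y:=x-w=z+ta(p)\in K(p).$$
If $\|y\|<2\theta$, then $\Phi(x_t)=\|z\|+\eta h(x_t)\le2\theta+t_0d+\eta d\le4\theta$.

Suppose that $\|y\|\ge2\theta$. Let $q_1,\dots,q_k$ be the indices with $\mu_i:=\mu_{q_i}(p)>0$. Each $K(q_i)$ has a point within $\delta/2$ of $y$, and this point belongs to $L(q_i)$. In particular $L(q_i)\ne\emptyset$. Define
$$z_0:=z,\qquad z_i:=z_{i-1}+t\mu_ia_{q_i}\quad(i=1,\dots,k).$$
These points lie in $C$, and $\|z_i-y\|\le2t_0d\le\delta/2$ for $0\le i\le k$. Hence $\operatorname{dist}(z_{i-1},L(q_i))\le\delta$, and (3.1) gives $\|z_i\|\ge\|z_{i-1}\|-t\mu_i\delta$. Summing over $i$ and using $\|z_k-y\|\le t\delta$, we get
$$\rho(x_t)=\|z\|\le\|y\|+2t\delta\le\rho(x)+2t\delta.$$
By (3.3) we have $f(a_{q_i})\ge m$ for each $i$, so $f(a(p))\ge m-\delta$. Therefore
$$\eta h(x_t)\le\eta h(x)-t\eta(m-\delta)\le\eta h(x)-3t\delta.$$
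Adding the last two estimates proves (3.4).

Since $\Phi(x)<s$ and $s>5\theta$, it follows that $\Phi(x_t)<s-t\delta$. The required deformation moves $p$ linearly to $\varphi(p)$ and then follows $x_t$ for $0\le t\le t_0$.

*Step 4: conclusion.* The number $t_0\delta$ does not depend on $s$. Hence finitely many such deformations carry $V_\varepsilon$, within $P_\varepsilon$, into $V_{5\theta}\subset P_{\varepsilon/2}$. By Theorem 2.1 with $\lambda=2$, the set $P_{\varepsilon/2}$ is contractible in $P_\varepsilon$. Thus $V_\varepsilon$ is contractible in $P_\varepsilon$ for every admissible $\eta$.

On a nonempty compact subset of $P_\varepsilon$, the upper semicontinuous function $\rho$ attains a maximum less than $\varepsilon$. That subset therefore lies in $V_\varepsilon$ when $\eta$ is small. Consequently the nonempty set $P_\varepsilon$ is path connected and all its homotopy groups vanish.

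A relatively open subset of a convex set in a normed space is an absolute neighborhood retract, and a path connected absolute neighborhood retract with vanishing homotopy groups is contractible [4, 9]. This proves (ii). ∎

**Example 3.1.** In $\ell_1^3$ the norm is monotone for $\mathbb R^3_+$, so all the sets $P_\varepsilon(A)$ are contractible. An arbitrarily small enlargement of the cone destroys this property. For $0<\delta<1/2$, let $C_\delta$ be generated by the independent vectors
$$y_1=(1,-\delta,-\delta),\qquad y_2=(-\delta,1,-\delta),\qquad y_3=(-\delta,-\delta,1).$$
The vector $b=(\delta,\delta,\delta)$ is a positive multiple of $y_1+y_2+y_3$, and $y_i+b=(1+\delta)e_i$. Thus $\|y_i+b\|=1+\delta<1+2\delta=\|y_i\|$ for every $i$.

The disconnection can be seen directly for $A=-\operatorname{conv}\{0,e_1,e_2,e_3\}$. We have $\rho(0)=1$. Since $e_i\in\operatorname{int}C_\delta$, all $x\in A$ near $0$ satisfy
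$$\rho(x)\ge\max_i\|x+e_i\|\ge1+\|x\|/3 .$$
Hence, for $\varepsilon$ slightly larger than $1$, the origin is separated in $P_\varepsilon$ from the efficient points.

**Corollary 3.1.** *An ordering cone $C$ satisfies the conditions of Theorem 3.1 for every equivalent norm on $X$ if and only if $\dim(C-C)\le2$.*

**Proof.** Collective monotonicity depends only on the norm on $C-C$, and it is trivial for $C=\{0\}$. If $C-C$ has dimension one or two, apply Corollary 2.1 and Theorem 3.1 in that space.

Otherwise, identify three independent vectors of $C$ with the vectors $y_i$ of Example 3.1, and transfer the $\ell_1$ norm to their span. This span is complemented, so the norm extends to an equivalent norm on $X$. The extension is not collectively monotone on $C$. ∎

## 4. Components and Closed Balls

The preceding counterexamples use one particular range of tolerances. After adding finitely many objectives, the disconnection can persist as $\varepsilon\to0$, and a component can have any finite connected homotopy type.

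**Theorem 4.1.** *Suppose that the norm of $X$ is not collectively monotone on $C$. Order $X\times\mathbb R^n$ by $C\times\mathbb R^n_+$, and give it any norm extending that of $X$.*

(i) *For $n=3$, there is a compact convex set $A$ such that $P_\varepsilon(A)$ has infinitely many components for every $\varepsilon\in(0,1]$.*

(ii) *For every connected simplicial complex $\Sigma$ with $n$ vertices, there are a polytope $A$ and $\varepsilon>0$ such that some component of $P_\varepsilon(A)$ is homotopy equivalent to $\Sigma$.*

**Proof.** We use the notation of Lemma 3.2. Let $\Omega$ be a compact convex subset of the hyperplane $\sum u_i=1$ in $\mathbb R^n$, and let $s:\Omega\to(0,\infty)$ be concave and upper semicontinuous. Put
$$A:=\{(s(u)x,u)\mid x\in A_0,\ u\in\Omega\}.$$
This is the set of $(v,u)\in(-\operatorname{cone}\{y_1,\dots,y_k\})\times\Omega$ with $\nu(v)\le s(u)$, so it is compact and convex. Distinct points of $\Omega$ are incomparable, and hence
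$$\rho(s(u)x,u)=s(u)\rho_0(x).$$

Call a nonempty relatively open set $W\subset\Omega$ *admissible* if $s$ is continuous on $\operatorname{cl}W$, if $\varepsilon/\beta\le s<\varepsilon$ on $W$, and if $s=\varepsilon$ on $\operatorname{cl}W\setminus W$. For such a set, put
$$M:=\{(s(u)x,u)\in P_\varepsilon(A)\mid u\in W,\ \nu(x)<\tau\}.$$
By Lemma 3.2 (i) and (ii), the conditions $u\in\operatorname{cl}W$ and $\nu(x)\le\tau$ define the same set. Thus $M$ is open and closed in $P_\varepsilon(A)$. By Lemma 3.2 (i), replacing $x$ by $tx$ with $0\le t\le1$ gives a deformation retraction of $M$ onto $\{0\}\times W$.

(i) Let $\Omega$ be a disk. Choose affine functions $\omega_1,\omega_2,\dots$ with $\min_\Omega\omega_j=0$ such that the caps $\{u\in\Omega\mid\omega_j(u)\le1\}$ are pairwise disjoint. Let $(s_j)$ enumerate the rationals in $(0,1)$, and put
$$s:=\min\Big\{1,\ \inf_j(s_j+\omega_j)\Big\}.$$
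This function is concave and upper semicontinuous. It equals $\min\{1,s_j+\omega_j\}$ on the $j$th cap and $1$ off the caps.

For $\varepsilon\in(0,1]$, infinitely many $j$ satisfy $\varepsilon/\beta\le s_j<\varepsilon$. The corresponding sets $\{u\in\Omega\mid s_j+\omega_j(u)<\varepsilon\}$ are admissible and disjoint. They give infinitely many disjoint nonempty open and closed subsets of $P_\varepsilon(A)$.

(ii) Let $\Omega$ be the standard simplex, and regard $\Sigma$ as a subcomplex of it. Put $\omega_\sigma(u):=\sum_{i\notin\sigma}u_i$ for $\sigma\in\Sigma$, and let
$$s:=1+\min_{\sigma\in\Sigma}\omega_\sigma,\qquad\alpha:=\min\{1/n,\beta-1\},\qquad\varepsilon:=1+\alpha.$$
Then $A$ is a polytope. The set $W:=\{s<\varepsilon\}$ is admissible, and it is the union of the relatively open convex sets $\{\omega_\sigma<\alpha\}$.

Every $u\in\Omega$ has a coordinate at least $1/n$. Hence a subfamily of these convex sets has a common point exactly when the corresponding simplices have a common vertex. Thus this cover of $W$ and the cover of $\Sigma$ by its simplices have the same nerve. All nonempty intersections in both covers are convex, so by the nerve theorem [2] both spaces are homotopy equivalent to that nerve. Therefore $M$ is the required component. ∎

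The cone in Example 3.1 is simplicial. After a linear change of coordinates, case (i) therefore occurs in $\mathbb R^6$ with the componentwise order and a polyhedral norm.

If closed balls are used in Definition 2.1, the set $P_\varepsilon$ is replaced by $P^c_\varepsilon:=\{x\in A\mid\rho(x)\le\varepsilon\}$. The counterexamples in Theorems 2.1 and 3.1 apply unchanged. In the other direction we have the following result.

**Proposition 4.1.** *Let $X$ be a Hilbert space, or a finite dimensional space whose norm is collectively monotone on $C$. Then $P^c_\varepsilon$ is connected for every compact convex set $A$ and every $\varepsilon>0$.*

**Proof.** In both cases $P_\varepsilon$ is connected and contains $\mathbf{Min}A$.

Let $X$ be a Hilbert space, and let $\rho(x)=\varepsilon$. Put $L:=\{y\in x-S(x)\mid\|y\|\ge\varepsilon/2\}$, and let $a$ be the point of least norm in $\overline{\operatorname{conv}}\,L$. Then $f(a)>0$, with $f$ as in Lemma 2.3, and so $\langle y,a\rangle\ge\|a\|^2>0$ for $y\in L$. Hence $\|y-ta\|<\varepsilon$ for $y\in L$ and $0<t\le1/2$. For the other points $y\in x-S(x)$, the same bound follows from the triangle inequality. Thus $x-ta\in P_\varepsilon$. This shows that $P_\varepsilon\subset P^c_\varepsilon\subset\operatorname{cl}P_\varepsilon$, so $P^c_\varepsilon$ is connected.

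Now let $\dim X<\infty$, and let $M$ be a component of $P^c_\varepsilon$. It suffices to find an efficient point in $M$. A nonempty chain in $M$, viewed as a decreasing net, has a cluster point $x\in A$, which is a lower bound of the chain. Every point of $S(x)$ is within $\varepsilon$ of every member of the chain. Hence $x\in P^c_\varepsilon\cap\operatorname{cl}M=M$. By Zorn's lemma, $M$ has a minimal element, again denoted by $x$.

Suppose that $x$ is not efficient. Put $A':=S(x)$; the sections of $A'$ and $A$ agree at points of $A'$. Let $E$ be the span of $x-A'$, and let $G$ be the interior of $C\cap E$ relative to $E$. If $v$ is a relative interior point of $A'$, then $x-v\in G$. Choose $0<r<\|x-\pi(x)\|$ such that $u-v\in G$ for all $u\in N:=A'\cap\bar B_r(x)$. For $u\in N$, $w\in S(u)$ and $0<t\le1$, the point $(1-t)w+tv$ then belongs to $S(u')$ for all $u'\in A'$ near $u$. Hence $\rho$ is lower semicontinuous on $N$.

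By Theorem 3.1, for each $j\ge1$ the set $P_{\varepsilon+1/j}(A')$ contains a path from $x$ to $\pi(x)$. Stop this path when it first reaches distance $r$ from $x$. A subsequence of the resulting continua converges in the Hausdorff metric to a continuum in $N\cap P^c_\varepsilon$. The limit contains $x$ and another point of $S(x)$, contrary to the minimality of $x$. ∎

Thus the connectedness criterion of Corollary 2.1 holds for closed balls as well, and so does that of Theorem 3.1 in finite dimensions. We do not know whether the latter extends to closed balls in every Banach space.

**Remark 4.1.** Compactness cannot be replaced by weak compactness, even in a Hilbert lattice. In $\mathbb R\oplus_2\ell_2$ with the componentwise order, let
$$A:=\{(t,y)\mid\|y\|_2\le1,\ \|y\|_\infty\le t\le1\}.$$
The points $(0,0)$ and $(1,-e_1)$ are efficient. If $(t,y)\in A$ and $t>0$, lower the coordinates of $y$ continuously towards $-t$, one after another, until the $\ell_2$ norm reaches $1$. This gives a point of the section at distance at least $1-\|y\|_2$ from $(t,y)$. Hence $(0,0)$ is isolated in $P_{1/2}(A)$, and this set is disconnected.

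## 5. Conclusions

The topology of Tanaka's approximate solutions depends on the norm that measures the error. For compact convex sets, closed pointed convex cones and open balls, we have shown the following:

(i) the sets of approximate solutions are connected for all cones exactly in Hilbert spaces and in spaces of dimension at most two;

(ii) in any Banach space, multiplying the tolerance by $\kappa(X)$ suffices to contract them, and no factor in $[1,\kappa(X))$ suffices for all cones even to join their points;

(iii) for a fixed cone, they are all connected exactly when the norm is collectively monotone, and they are then all contractible;

(iv) when this condition fails, three additional objectives allow a single set to have infinitely many components of approximate solutions at every tolerance $\varepsilon\le1$.
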